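# Optimal Dynamic Regret for Online Agnostic Density Estimation over VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation when the data have no fixed distribution. In each of $T$ rounds, a learner announces a density, an adaptive adversary picks an arbitrary target density, and the learner sees one sample from the target. The loss is the total variation distance between the two densities. For every class of densities of pseudo-dimension $d$, we give an algorithm whose cumulative loss is at most twice that of the best member in hindsight, plus $O(\sqrt{dT}\log T)$. The class may have infinite Littlestone dimension, no finite cover, and unbounded likelihood ratios. Without further tuning, the algorithm has regret $\tilde O(\sqrt{dST})$ against comparator sequences with $S$ segments, and $\tilde O(\sqrt{dT}+(dV)^{1/3}T^{2/3})$ against sequences of path length $V$. The bounds extend to mixtures of $K$ members, with $Kd$ in place of $d$, and a proper variant attains factor 3. Lower bounds show that both factors are optimal and that the rates are optimal up to a logarithm.

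## 1 Introduction

In *agnostic density estimation*, a learner receives i.i.d. samples from an unknown density $p$ and must approximate it nearly as well as the best member of a class $\mathcal Q$. In total variation (TV), the minimum-distance estimator achieves approximation factor 3 whenever the Yatracos sets $\{q>q'\}$, $q,q'\in\mathcal Q$, have finite VC dimension (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet, Kane and Moran (2019) attained the optimal factor 2 for finite classes and asked whether it extends to VC classes.

These results compare empirical frequencies with probabilities under a single distribution. A data source may instead drift, be corrupted, or react to the published estimates. In classification, allowing such behavior changes which classes are learnable, because Littlestone dimension replaces VC dimension (Ben-David et al., 2009; Alon et al., 2021). The usual online tools already fail for univariate Gaussians. Their Yatracos sets have infinite Littlestone dimension, the class has no finite TV cover, and its worst-case log-loss regret is infinite.

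**Q.1:** *Does finite VC dimension suffice for agnostic density estimation against an adaptive adversary, with the optimal factor and $\sqrt T$ regret?*

When the source changes, no single member of $\mathcal Q$ need be a useful benchmark. We would then like to compete with a moving one.

**Q.2:** *Can one track the best sequence of densities at the optimal rate, without knowing how much it moves?*

We answer both questions affirmatively, up to a logarithmic factor in the additive term.

> **Parameters:** class $\mathcal Q$, horizon $T$. For $t=1,\dots,T$:
> 1. The learner announces a density $r_t$.
> 2. The adversary, knowing $r_t$ and the past, chooses a density $p_t$.
> 3. The learner observes $X_t\sim p_t$ and incurs the unobserved loss $\mathrm{TV}(r_t,p_t)$.
>
> *Figure 1: Online agnostic density estimation.*

**Problem definition (informal).** The goal is to bound $\sum_t\mathrm{TV}(r_t,p_t)-2\sum_t\mathrm{TV}(q_t,p_t)$ for comparators $q_t\in\mathcal Q$ selected after the game ends.

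**Contributions.**

- For Q.1, our algorithm has regret $\tilde O(\sqrt{Kd|I|})$ on every time interval $I$, against every mixture of $K$ members of $\mathcal Q$ (Thm. 3.6). Here $d$ is the pseudo-dimension, which is at most the VC dimension of the Yatracos sets. One high-probability event covers all intervals and comparators.
- For Q.2, the same algorithm adapts to the number of switches and to the path length of the comparator (Thms. 4.1, 4.2).
- We prove matching lower bounds on the factor and, up to a logarithm, on the rates (Thms. 5.1, 5.2).
- Projecting the forecasts onto the class gives a proper algorithm with the optimal factor 3 (Thm. 6.1).

The results are information-theoretic. We do not claim computational efficiency.

### 1.1 Related Works

For i.i.d. data, Chan et al. (2014) showed that factor 2 is necessary. Bousquet et al. (2021) attained it for finite classes with $\tilde O(\log|\mathcal Q|/\epsilon^2)$ samples, and left the relation of their method to regret minimization for future work. Ashtiani et al. (2020) learn Gaussian mixtures by naming candidates through a few sample points, a device we also use. Baraud, Birgé and Sart (2017) and Baraud (2021) allow VC-type classes and independent, non-identical observations. Their estimators have larger constants and are computed after all the data are seen. Afzali et al. (2026) show that finite Yatracos dimension suffices for private distribution learning, another task whose classification analogue requires finite Littlestone dimension.

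Mazzetto and Upfal (2023) give minimax rates under known drift for discrete and smooth densities with independent samples. Mazzetto (2024) adapts to unknown drift in the discrete case. Log-loss methods give online Hellinger guarantees for well-specified models (Foster et al., 2021), but the log loss is sensitive to misspecification (Rohatgi et al., 2025).

VC classes are also online learnable against *smoothed* adversaries, whose distributions have bounded density with respect to one probability measure (Haghtalab et al., 2021). This remains true when that measure is unknown (Block et al., 2024; Blanchard, 2025). Our separation of old and new regions is related to the last two works, but our adversary has no smoothness constraint. We know of no earlier $\tilde O(\sqrt T)$ regret bound for the problem in Figure 1 over general VC classes.

## 2 Problem Formulation

**Notations.** Let $[n]=\{1,\dots,n\}$. Densities are finite-valued functions on a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\mu$. We write $\|f\|=\int|f|\,d\mu$ and $\mathrm{TV}(p,q)=\frac12\|p-q\|$. The symbols $\wedge,\vee$ denote pointwise minimum and maximum. For $f\ge0$, let
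$$\operatorname{sub}(f)=\{(x,u):0<u<f(x)\}.$$
With $\lambda=\mu\otimes\mathrm{Lebesgue}$, we have $\lambda(\operatorname{sub}f)=\|f\|$ and $\lambda(\operatorname{sub}f\,\triangle\operatorname{sub}f')=\|f-f'\|$. All constants in $O(\cdot)$ are absolute.

**Setting.** The protocol is that of Figure 1, with $T\ge3$. We assume that $\mathcal Q$ has *pseudo-dimension* at most $d\ge1$, meaning that $\{\operatorname{sub}(q):q\in\mathcal Q\}$ has VC dimension at most $d$. Let $\mathcal Q_K$ be the set of mixtures of at most $K$ members of $\mathcal Q$. For $\delta\in(0,1)$, put
$$L=d\ln^2T+\ln(1/\delta).$$

Pseudo-dimension never exceeds the VC dimension of the Yatracos sets. Indeed, suppose the points $(x_i,u_i)$ are shattered and $\operatorname{sub}(q_A)$ cuts out the index set $A$. Then $\{q_A>q_{A^c}\}$ cuts out $A$ from the points $x_i$.

For measurability, the algorithm uses a countable TV-dense subclass of $\mathcal Q$. Our upper bounds are uniform and continuous in the comparator, so they pass to the whole class. We therefore take $\mathcal Q$ countable when proving them.

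**Measures of Non-Stationarity.** For a comparator sequence $q^T=(q_1,\dots,q_T)$, define
$$S=1+\sum_{t=2}^T\mathbf 1[q_t\ne q_{t-1}],\qquad V=\sum_{t=2}^T\mathrm{TV}(q_t,q_{t-1}).$$
The targets $p_t$ themselves may vary without limit.

**Objective (Static and Dynamic Regret).** For an interval $I\subseteq[T]$, let
$$\mathrm{SR}_I(q)=\sum_{t\in I}\big[\mathrm{TV}(r_t,p_t)-2\,\mathrm{TV}(q,p_t)\big],\qquad
\mathrm{DR}_T(q^T)=\sum_{t=1}^T\big[\mathrm{TV}(r_t,p_t)-2\,\mathrm{TV}(q_t,p_t)\big].$$

## 3 `ENV` and Static Regret

### 3.1 `ENV` Algorithm

The algorithm maintains a finite population of experts. Each expert grows *envelopes* from the data and predicts with members of $\mathcal Q$ truncated by those envelopes. It uses two subroutines.

The first merges predictions by taking a pointwise weighted quantile. It is an explicit form, for unnormalized functions, of the tests of Bousquet, Kane and Moran (2019).

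**Lemma 3.1 (Quantile forecast).** *Let $g_e\ge0$ be finitely many integrable functions, at least one of which has $\|g_e\|\le1$. Let $v_e>0$ be weights summing to one. There are a density $r$ and functions $f_e:\mathcal X\to[0,1]$ such that $\sum_ev_ef_e$ is constant and, for every $e$ and every density $p$,*
$$\|r-g_e\|-\|p-g_e\|\le2\int f_e\,(p-r)\,d\mu.\tag{1}$$

The second subroutine proposes envelopes. Each of a few sample points votes for the density that is larger at that point. We take the von Neumann winner, or maximal lottery, of this vote (Fishburn, 1984; Dudík et al., 2015). Given $\mathbf x=(x_1,\dots,x_s)$, call $D\subseteq[s]$ *unbounded* if $D$ is empty or $\sup_{q\in\mathcal Q}\min_{i\in D}q(x_i)=\infty$.

**Lemma 3.2 (Lottery).** *For each $\mathbf x\in\mathcal X^s$ there is a finitely supported distribution $\pi_{\mathbf x}$ on $\mathcal Q$ with the following property. For every $q\in\mathcal Q$ there is an unbounded set $D$ such that*
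$$\Pr_{a\sim\pi_{\mathbf x}}\Big(\#\{i:\ i\in D\ \text{ or }\ 2a(x_i)\ge q(x_i)\}\ge s/4\Big)\ge\frac13.$$

For an integrable $M\ge0$, let $\mathcal N(M)$ be a smallest subset of $\{q\wedge M:q\in\mathcal Q\}$ that approximates every member within $1/T$ in $\|\cdot\|$. This set is finite (Appendix A).

An expert has $T$ *slots* $(w_j,M_j,h_j)$, all initially zero, and predicts $g=\sum_jw_jh_j$. After round $t$, a *transition* mutates each slot independently with probability $T^{-2}$. A mutation of the slot $(w,M,h)$ has four steps:

1. Draw $w$ uniformly from $\{1/T^2,2/T^2,\dots,1\}$.
2. Draw $s$ uniformly from $[T]$, and then $(t_1,\dots,t_s)$ uniformly from $[t]^s$.
3. Draw $a\sim\pi_{(X_{t_1},\dots,X_{t_s})}$ and set $M\leftarrow M\vee2a$.
4. Draw $h$ uniformly from $\mathcal N(M)$.

A transition has finitely many outcomes. The algorithm keeps all of them, so it is deterministic.

> **Algorithm 1: `ENV`.** Input: $\mathcal Q$, $T$. For $t=1,\dots,T$:
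> 1. For each rate $\eta\in\{\frac12,\frac13,\dots,\frac1{T+1}\}$, add an expert with that rate, wealth 1, and all slots zero.
> 2. Apply Lemma 3.1 to the experts' predictions with $v_e\propto\eta_eW_e$, where $W_e$ is the wealth of $e$. Obtain $r_t$ and the tests $f_{e,t}$.
> 3. Announce $r_t$ and observe $X_t$.
> 4. Multiply each $W_e$ by $1+\eta_e\big(f_{e,t}(X_t)-\int f_{e,t}\,r_t\,d\mu\big)$.
> 5. Replace each expert by one child per outcome of its transition. Children keep the parent's rate and divide its wealth according to the outcome probabilities.

New experts predict zero, so Lemma 3.1 always applies. The wealth update follows defensive forecasting (Vovk et al., 2005) and ML-Prod (Gaillard et al., 2014). Adding experts over time to obtain interval bounds is standard (Daniely et al., 2015), as is letting experts guess their update times (Ben-David et al., 2009).

### 3.2 Analysis: Static Regret Guarantee

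The adversary can hide part of a comparator $q$ for as long as it likes, so no expert can be expected to learn all of $q$. The analysis rests on the fact that *omitting a rarely used part of $q$ costs nothing*. For $0\le\bar g\le q$ and a density $p$, let
$$m=\|q-\bar g\|,\qquad\beta=\|p\wedge q\|-\|p\wedge\bar g\|\ge0.$$
Thus $m$ is the omitted mass, and $\beta$ is the portion of it that $p$ uses. From $\|f-f'\|=\|f\|+\|f'\|-2\|f\wedge f'\|$ we get
$$\|p-\bar g\|=2\,\mathrm{TV}(p,q)+2\beta-m.\tag{2}$$
An expert therefore needs to update only when the targets use a constant fraction of the omitted mass. In that case the lottery recovers a constant fraction of it, so $O(\log T)$ updates suffice.

Fix the realized data. A *trajectory on $I$* is a sequence of transition outcomes for an expert born in round $\min I$ and followed until round $\max I$. The transition probabilities define a *prior* on trajectories.

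**Lemma 3.3 (Aggregation).** *With probability at least $1-\delta/2$, the following holds for all intervals $I$. Every set of trajectories on $I$ with prior probability $\rho>0$ contains one whose predictions $g_t$ satisfy*
$$\sum_{t\in I}\big(\|r_t-g_t\|-\|p_t-g_t\|\big)\le10\sqrt{|I|\ln\frac{2T^5}{\delta\rho^2}}.$$

Next we need a uniform law of large numbers. For the analysis only, draw i.i.d. uniform variables $\xi_t\in(0,1)$, independent of the game, and set
$$P_t=\operatorname{sub}(p_t),\qquad Z_t=(X_t,\ \xi_t\,p_t(X_t)).$$
Given the past and $p_t$, the law of $Z_t$ is $\lambda$ restricted to $P_t$. For an interval of rounds $b$, define the *old region* $F_b=\bigcup_{t<\min b}P_t$, and
$$N_b(C)=\sum_{t\in b}\mathbf 1[Z_t\in C\cap F_b],\qquad A_b(C)=\sum_{t\in b}\lambda(C\cap F_b\cap P_t).$$
Let $J=\lceil96\ln T\rceil$. Let $\mathcal C$ consist of all intersections of $J+1$ sets, with repetition allowed, each of the form $\operatorname{sub}(wq)$ or its complement. Here $q\in\mathcal Q$ and $w\in\{1/T^2,2/T^2,\dots,2\}$.

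**Lemma 3.4 (Uniform law on the old region).** *There is an absolute constant $c_0\ge1$ such that, with $E=c_0L$ and probability at least $1-\delta/2$, all intervals $b$ and all $C\in\mathcal C$ satisfy*
$$N_b(C)\le2A_b(C)+E,\qquad A_b(C)\le2N_b(C)+E.\tag{3}$$

On this event, the rest of the argument is deterministic. This is what allows the comparator to be chosen in hindsight.

**Lemma 3.5 (Tracking).** *Suppose (3) holds. Let $q\in\mathcal Q_K$, and let $I$ have length $n\ge KE$. There is a set of trajectories on $I$ with prior probability at least $\exp(-O(Kd\ln^2T))$ such that each of them admits functions $0\le\bar g_t\le q$ with $\|g_t-\bar g_t\|\le1/T$ and*
$$\sum_{t\in I}(3\beta_t-m_t)\le O(\sqrt{KEn}).$$
*Here $m_t=\|q-\bar g_t\|$ and $\beta_t=\|p_t\wedge q\|-\|p_t\wedge\bar g_t\|$.*

The five lemmas are proved in Appendix A. They combine as follows.

**Theorem 3.6 (Static regret of `ENV`).** *Against any adaptive adversary, with probability at least $1-\delta$, simultaneously for all intervals $I\subseteq[T]$, all $K\ge1$ and all $q\in\mathcal Q_K$,*
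$$\mathrm{SR}_I(q)\le O\Big(\sqrt{K|I|\,\big(d\ln^2T+\ln(1/\delta)\big)}\Big).$$

*Proof.* Work on the events of Lemmas 3.3 and 3.4, and let $n=|I|$. If $n<KE$, the regret is at most $n\le\sqrt{KEn}$. Otherwise, apply Lemma 3.3 to the set given by Lemma 3.5. For the resulting trajectory, put $\Delta_t=\|r_t-\bar g_t\|-\|p_t-\bar g_t\|$. Since $\|g_t-\bar g_t\|\le1/T$,
$$\sum_{t\in I}\Delta_t\le O(\sqrt{KLn}),\qquad\sum_{t\in I}(3\beta_t-m_t)\le O(\sqrt{KLn}).\tag{4}$$
The triangle inequality and (2) give
$$\mathrm{TV}(r_t,p_t)\le\|p_t-\bar g_t\|+\tfrac12\Delta_t=2\,\mathrm{TV}(p_t,q)+2\beta_t-m_t+\tfrac12\Delta_t.\tag{5}$$
Sum over $I$, and use $\beta_t\ge0$ and (4). ∎

**Remark 3.7.** Gaussians on $\mathbb R^k$ have pseudo-dimension $O(k^2)$, because their log-densities are quadratic polynomials. Hence `ENV` has regret $\tilde O(k\sqrt{KT})$ against all mixtures of $K$ Gaussians, with unrestricted means and nonsingular covariances. It does not need to know $K$.

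**Remark 3.8.** If $p_t=p$ for all $t$, convexity shows that $\frac1T\sum_tr_t$ has error at most $2\inf_{q\in\mathcal Q_K}\mathrm{TV}(q,p)+O(\sqrt{KL/T})$. For classes of densities, the i.i.d. VC question of Bousquet, Kane and Moran is thus a special case.

**Remark 3.9.** Lemma 3.4 fails without the restriction to $F_b$, even for $d=1$. Take a $T$-ary tree of depth $T$. Let $\mathcal Q$ contain the uniform distributions on its root-to-leaf paths, with the root excluded. Let $p_t$ be uniform on the children of $X_{t-1}$, starting from the root. The subgraph of the realized path contains all $T$ points $Z_t$, although its conditional probabilities sum to 1.

## 4 `ENV` and Dynamic Regret

Both theorems below hold on the event of Theorem 3.6, simultaneously for all $K$ and all sequences $q^T$ in $\mathcal Q_K$. Their proofs are in Appendix B.

### 4.1 Dynamic Regret Analysis under Switches

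**Theorem 4.1.** *If $q^T$ has $S$ segments, then $\mathrm{DR}_T(q^T)\le O(\sqrt{KLST})$.*

### 4.2 Dynamic Regret Analysis under Gradual Drift

**Theorem 4.2.** *If $q^T$ has path length $V$, then $\mathrm{DR}_T(q^T)\le O\big(\sqrt{KLT}+(KLV)^{1/3}T^{2/3}\big)$.*

The proof freezes the comparator on short intervals. This argument is due to Besbes et al. (2014). As in Saha and Gupta (2022), we apply it to an algorithm that never restarts. Neither $S$ nor $V$ is an input to `ENV`.

## 5 Lower Bound

The following bounds hold for randomized learners and oblivious adversaries. They adapt the constructions of Chan et al. (2014), Bousquet, Kane and Moran (2019) and Aamand et al. (2025), together with Assouad's method. Proofs are in Appendix C.

**Theorem 5.1 (Approximation factors).** *For every $\alpha<2$ there are a finite class $\mathcal Q$ and $c>0$ such that, for every $T$ and every learner, some target sequence gives*
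$$\mathbb E\sum_t\mathrm{TV}(r_t,p_t)-\alpha\min_{q\in\mathcal Q}\sum_t\mathrm{TV}(q,p_t)\ge cT.$$
*For learners restricted to $r_t\in\mathcal Q$, the same holds for every $\alpha<3$.*

**Theorem 5.2 (Rates).** *Let $d\ge2$, $K\ge1$ and $D=K(d-1)$. There is a class $\mathcal Q$ of pseudo-dimension at most $d$ such that the following hold for every learner.*

1. *For each integer $1\le S\le T/D$, some target sequence in $\mathcal Q_K$ with at most $S$ segments forces expected loss at least $\sqrt{DST}/23$.*
2. *For each $0<V\le T/D$, some target sequence in $\mathcal Q_K$ with path length at most $V$ forces expected loss at least $(DV)^{1/3}T^{2/3}/23$.*

In Theorem 5.2 the comparator $q_t=p_t$ has zero loss. Allowing a larger approximation factor therefore cannot improve these rates.

## 6 Dynamic Regret with Proper Forecasts

Some applications require each forecast to belong to the model. Fix $K$. The algorithm `Proper-ENV` runs `ENV` and announces some $\hat q_t\in\mathcal Q_K$ with
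$$\mathrm{TV}(\hat q_t,r_t)\le\inf_{q\in\mathcal Q_K}\mathrm{TV}(q,r_t)+1/T.$$

**Theorem 6.1.** *For comparators in $\mathcal Q_K$, Theorems 3.6, 4.1 and 4.2 hold for `Proper-ENV`, with factor 3 in place of 2 in the definition of regret.*

Applying the triangle inequality to Theorem 3.6 alone gives factor 5. The improvement to 3 uses the coefficient of $\beta_t$ in Lemma 3.5 (Appendix D).

## 7 Discussions

For classes of densities, finite pseudo-dimension suffices for agnostic online learning at the optimal approximation factors. This includes adaptive adversaries, mixtures, and moving comparators chosen in hindsight. The contrast with classification comes from normalization. A density has unit mass, so the adversary can reveal only a bounded amount of it for the first time.

**Future Works.** Our upper and lower bounds differ by a factor of $\log T$. Efficient implementations for specific classes remain to be found. We also do not know whether the stronger inequality $\sum_t\mathrm{TV}(r_t,q)\le\sum_t\mathrm{TV}(p_t,q)+\tilde O(\sqrt{dT})$ is achievable for all $q\in\mathcal Q$.

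---

# Supplementary Material

## A Missing Details from the Static Regret Analysis (Section 3)

We use three standard facts about a set class of VC dimension at most $d$.

- **(F1)** It has at most $(n+1)^d$ traces on $n$ points (Sauer's lemma).
- **(F2)** For every probability measure $\nu$ and $\epsilon\in(0,1]$, it contains an $\epsilon$-cover for the distance $\nu(C\triangle C')$ of size at most $\mathrm e(d+1)(2\mathrm e/\epsilon)^d$ (Haussler, 1995).
- **(F3)** For every nonempty finite multiset $H$, there is a sequence of $s\le\min\{|H|,O(d)\}$ elements of $H$ in which each set of the class has the same frequency as in $H$, up to $1/32$ (Vapnik and Chervonenkis, 1971).

For fixed $w>0$, the class $\{\operatorname{sub}(wq):q\in\mathcal Q\}$ has VC dimension at most $d$. A union of two such classes has VC dimension at most $2d+1$.

Every envelope in the algorithm has $\|M\|\le2T$. Applying (F2) to the normalized restriction of $\lambda$ to $\operatorname{sub}(M)$ gives
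$$|\mathcal N(M)|\le\mathrm e(d+1)(4\mathrm eT^2)^d.\tag{6}$$

### A.1 Proof of Lemma 3.1

At each $x$, sort the experts by decreasing $g_e(x)$, breaking ties in a fixed order. In this order, partition $[0,1)$ into half-open intervals $O_e(x)$ of lengths $v_e$.

Let $0=u_0<\dots<u_k$ be the subset sums of the weights that are less than 1. Define $G_i(x)=g_e(x)$, where $e$ is the expert with $u_i\in O_e(x)$. Then $G_0\ge\dots\ge G_k=\min_eg_e$, so there is a least index $i$ with $\|G_i\|\le1$.

If $i=0$, let $r=G_0+(1-\|G_0\|)q_0$ for a fixed density $q_0$. Otherwise, let $r$ be the convex combination of $G_{i-1}$ and $G_i$ with integral one. Define
$$f_e(x)=\frac{|O_e(x)\cap[0,u_i)|}{v_e}.$$
Then $\sum_ev_ef_e\equiv u_i$.

If $g_e(x)>r(x)$, then $g_e(x)>G_i(x)$. Hence $O_e(x)\subseteq[0,u_i)$ and $f_e(x)=1$. If $g_e(x)<r(x)$, then either $i=0$ or $g_e(x)<G_{i-1}(x)$. In both cases $f_e(x)=0$. It follows that
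$$\|r-g_e\|=\int(2f_e-1)(g_e-r)\,d\mu,\qquad\|p-g_e\|\ge\int(2f_e-1)(g_e-p)\,d\mu.$$
Subtracting and using $\int(p-r)\,d\mu=0$ proves (1). ∎

### A.2 Proof of Lemma 3.2

Choose a finite $\theta>0$ that is at least $\sup_q\min_{i\in D}q(x_i)$ for every $D\subseteq[s]$ that is not unbounded. Then, for every $q$, the set $D_q=\{i:q(x_i)>\theta\}$ is unbounded. Define
$$\ell_i(q)=\Big\lfloor\log_2\frac{\theta}{q(x_i)\wedge\theta}\Big\rfloor\in\{0,1,\dots,\infty\}.$$
If $\ell_i(a)\le\ell_i(q)$ and $i\notin D_q$, then $2a(x_i)\ge q(x_i)$.

By Dickson's lemma, every subset of $\{0,1,\dots,\infty\}^s$ has finitely many minimal elements, and each of its elements lies above one of them. So there is a finite $\mathcal B\subseteq\mathcal Q$ such that each $q\in\mathcal Q$ has some $a'\in\mathcal B$ with $\ell(a')\le\ell(q)$ coordinatewise.

Consider the zero-sum game on $\mathcal B$ with payoff
$$\#\{i:\ell_i(a)<\ell_i(a')\}-\#\{i:\ell_i(a)>\ell_i(a')\}.$$
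It is skew-symmetric, so its value is zero. An optimal strategy $\pi$, which can be taken rational, therefore satisfies
$$\mathbb E_{a\sim\pi}\,\#\{i:\ell_i(a)\le\ell_i(q)\}\ge s/2$$
for all $q\in\mathcal B$, and hence for all $q\in\mathcal Q$. A variable in $[0,s]$ with mean at least $s/2$ is at least $s/4$ with probability at least $1/3$. This proves the claim with $D=D_q$.

To make $\pi_{\mathbf x}$ measurable in $\mathbf x$, enumerate the finitely supported rational distributions on $\mathcal Q$ and take the first one with the stated property. ∎

### A.3 Proof of Lemma 3.3

The function $\sum_e\eta_eW_ef_{e,t}$ is constant and $r_t$ is a density, so line 4 of Algorithm 1 preserves total wealth. Line 5 also preserves it. All wealths are positive, and their total is always at most $T^2$.

Define a second wealth process with the same births and splits, but with multipliers
$$\exp\Big(\eta_e\Big(\int f_{e,t}\,p_t\,d\mu-f_{e,t}(X_t)\Big)-\eta_e^2/8\Big).$$
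By Hoeffding's lemma, each multiplier has conditional mean at most one. The expected total after any round is thus at most $T^2$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ this total is at most $2T^3/\delta$ after every round. Work on this event.

Fix an interval $I$ of length $n$ and a rate $\eta$. For a trajectory $e$ on $I$, let $\rho_e$ be its prior probability. Let $R_e$ and $R'_e$ be the products of its multipliers at rate $\eta$ in the two processes. By Cauchy–Schwarz,
$$\sum_e\rho_e\sqrt{R_eR'_e}\le\sqrt{2T^5/\delta}.$$
Any set of prior probability $\rho$ therefore contains a trajectory with
$$\ln(R_eR'_e)\le\Lambda:=\ln\frac{2T^5}{\delta\rho^2}.$$
Let $f_t$ be its tests. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the terms $f_t(X_t)$ cancel and we obtain
$$\sum_{t\in I}\int f_t(p_t-r_t)\,d\mu\le\frac\Lambda\eta+\frac98\eta n.$$

If $\Lambda\le n$, take $1/\eta=1+\lceil\sqrt{n/\Lambda}\rceil$, which is an available rate. The right side is then at most $5\sqrt{n\Lambda}$, and (1) gives the lemma. If $\Lambda>n$, the lemma holds because each summand in its statement is at most 2. ∎

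### A.4 Proof of Lemma 3.4

Fix $b$ and condition on the history before it, which determines $F_b$. If $\min b=1$, there is nothing to prove. Otherwise $1\le\lambda(F_b)\le T$. Let $\nu$ be the normalized restriction of $\lambda$ to $F_b$, and let $\epsilon=1/(2T^3)$.

Cover each of the $J+1$ factors of a set in $\mathcal C$ at radius $\epsilon/(J+1)$. By (F2), this gives an $\epsilon$-cover $\mathcal C_0\subseteq\mathcal C$ under $\nu$ of size at most
$$\Pi_0=\big[4T^2\,\mathrm e(d+1)\,(4\mathrm e(J+1)T^3)^d\big]^{J+1}.$$
Let $\mathcal D=\{C\triangle C':C,C'\in\mathcal C,\ \nu(C\triangle C')\le\epsilon\}$. By (F1), the number of traces of $\mathcal D$ on at most $2T^3$ points is at most
$$\Pi_1=\big[4T^2(2T^3+1)^d\big]^{2(J+1)}.$$
Both $\ln\Pi_0$ and $\ln\Pi_1$ are $O(d\ln^2T)$.

**Sets in the cover.** For fixed $C$ and real $y$, successive conditioning gives
$$\mathbb E\exp\big(yN_b(C)-(\mathrm e^y-1)A_b(C)\big)\le1.$$
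Take $y=\pm1$ and $z=\ln(8T^2\Pi_0/\delta)$. Except with probability $\delta/(4T^2)$, every $C'\in\mathcal C_0$ satisfies
$$N_b(C')\le2A_b(C')+z,\qquad A_b(C')\le2N_b(C')+2z.\tag{7}$$

**Small differences.** Every $D\in\mathcal D$ has $A_b(D)\le T^2\epsilon\le1$. Put $\ell=\lceil\log_2(8T^2\Pi_1/\delta)\rceil$. We claim that, except with probability $\delta/(4T^2)$, every $D\in\mathcal D$ has $N_b(D)<\ell$. This is immediate if $\ell>T$, so assume $\ell\le T$.

Let $\mathcal E\subseteq F_b^\ell$ be the set of tuples contained in a single member of $\mathcal D$. Draw $\ell+T^3$ independent points from $\nu$. If the first $\ell$ lie in some member of $\mathcal D$, the others all miss that member with probability at least $1-T^3\epsilon=1/2$. In that case the index set $[\ell]$ is a trace of $\mathcal D$. By exchangeability, all index sets of size $\ell$ are equally likely to be traces. Hence
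$$\nu^\ell(\mathcal E)\le2\Pi_1\Big/\binom{T^3+\ell}{\ell}\le2\Pi_1\,\ell!\,T^{-3\ell}.$$

The conditional law of each $Z_t$ is at most $\lambda$. So, for fixed $t_1<\dots<t_\ell$ in $b$,
$$\Pr\big((Z_{t_1},\dots,Z_{t_\ell})\in\mathcal E\big)\le\lambda^\ell(\mathcal E)\le T^\ell\nu^\ell(\mathcal E).$$
There are at most $T^\ell/\ell!$ choices of times. The total probability is at most $2\Pi_1T^{-\ell}\le\delta/(4T^2)$, as claimed.

**Conclusion.** Approximate any $C\in\mathcal C$ by $C'\in\mathcal C_0$. Their values of $A_b$ differ by at most 1, and their values of $N_b$ by at most $\ell$. Thus (7) implies (3) whenever $E\ge2z+2\ell+2$, and this quantity is $O(L)$. A union bound over at most $T^2$ intervals completes the proof. ∎

### A.5 Proof of Lemma 3.5

Write $q=\sum_{j\le K}\omega_jq_j$ with $q_j\in\mathcal Q$, and note that $K\le n\le T$. Round each $\omega_j$ down to a multiple $w_j$ of $T^{-2}$, and discard components with $w_j=0$. This removes mass at most $1/T$.

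Split $I$ into consecutive blocks of length $B=\lceil\sqrt{KEn}\rceil$, the last possibly shorter. Assign slot $j$ to component $j$. When its envelope is $M$, its *uncovered region* is
$$U=\operatorname{sub}(w_jq_j)\setminus\operatorname{sub}(w_jM).$$
Slots will mutate only between blocks. Call a block $b$ *active* for slot $j$ if the slot has mutated fewer than $J$ times and
$$A_b(U)\ge\tfrac13|b|\,\lambda(U)+129E.$$

**Step 1: An active block allows progress.** Call $a\in\mathcal Q$ *useful* if
$$\lambda\big(U\cap\operatorname{sub}(2w_ja)\big)\ge\lambda(U)/96.$$
We show that an active block contains a tuple of $s\le\min\{T,O(d)\}$ observations whose lottery is useful with probability at least $1/3$.

Since the slot has mutated fewer than $J$ times, both $U$ and $U\cap\operatorname{sub}(2w_ja)$ belong to $\mathcal C$. Let $H$ be the multiset of points $Z_t\in U\cap F_b$ with $t\in b$. By (3),
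$$|H|\ge\tfrac16|b|\,\lambda(U)+64E.\tag{8}$$
Apply (F3) to $H$ and the class
$$\{\operatorname{sub}(2w_ja):a\in\mathcal Q\}\cup\{\operatorname{sub}(a/T^2):a\in\mathcal Q\}.$$
This gives points $z_i=(x_i,u_i)$, $i\in[s]$, where each $x_i$ is an observation from $b$. Let $D$ be the unbounded set that Lemma 3.2 associates with $\mathbf x$ and $q_j$.

We first bound $|D|$. Because $D$ is unbounded, some $a_0\in\mathcal Q$ has $z_i\in\operatorname{sub}(a_0/T^2)$ for all $i\in D$. This subgraph belongs to $\mathcal C$ and has measure $T^{-2}$. By (3) and (8), the number of points of $H$ in it is at most
$$2|b|/T^2+E\le2E\le|H|/32.$$
The choice of the $z_i$ then gives $|D|\le s/16$.

By Lemma 3.2, with probability at least $1/3$ over $a\sim\pi_{\mathbf x}$, at least $3s/16$ indices have $2a(x_i)\ge q_j(x_i)$. The corresponding points lie in $\operatorname{sub}(w_jq_j)$, and hence in $\operatorname{sub}(2w_ja)$. This last set therefore contains at least $(\frac3{16}-\frac1{32})|H|\ge|H|/8$ points of $H$. Using (3) and (8) again,
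$$|b|\,\lambda\big(U\cap\operatorname{sub}(2w_ja)\big)\ge A_b\big(U\cap\operatorname{sub}(2w_ja)\big)\ge\frac{|H|/8-E}{2}\ge\frac{|b|\,\lambda(U)}{96}.$$
So $a$ is useful.

**Step 2: The set of trajectories.** Call a trajectory *compliant* if unassigned slots never mutate and each assigned slot $j$ mutates exactly after its active blocks. No mutation is needed after the last block of $I$. At each mutation, the slot must draw:

- the weight $w_j$;
- a prescribed tuple of times from Step 1;
- any useful $a$;
- a prescribed $h\in\mathcal N(M)$ within $1/T$ of $q_j\wedge M$, where $M$ is the updated envelope.

By Step 1 and (6), each required mutation is carried out correctly with conditional probability at least
$$T^{-2}\cdot T^{-2}\cdot T^{-1}\cdot T^{-s}\cdot\frac13\cdot\frac1{\mathrm e(d+1)(4\mathrm eT^2)^d}\ \ge\ \chi,$$
where $\chi=\exp(-O(d\ln T))$. A compliant trajectory has at most $KJ$ mutations, and at most $T^2$ occasions on which a slot must stay unchanged. Backward induction over these decisions shows that the compliant trajectories have total prior probability at least
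$$(1-T^{-2})^{T^2}\chi^{KJ}\ge\tfrac14\chi^{KJ}=\exp(-O(Kd\ln^2T)).$$

Fix a compliant trajectory. Let $M_{j,t}$ and $U_{j,t}$ be its envelopes and uncovered regions in round $t$, and define
$$\bar g_t=\sum_jw_j\,(q_j\wedge M_{j,t}).$$
Then $0\le\bar g_t\le q$ and $\|g_t-\bar g_t\|\le\sum_jw_j/T\le1/T$.

**Step 3: The cost of one component.** Fix $j$. Within a block $b$ the region $U$ is constant, and
$$\sum_{t\in b}\lambda(U\cap P_t)=A_b(U)+\sum_{t\in b}\lambda\big((U\cap P_t)\setminus F_b\big).$$
A point can lie in $P_t\setminus F_b$ with $t\in b$ for only one block, namely the block in which it first belongs to any $P_t$. Since $U\subseteq\operatorname{sub}(w_jq_j)$, the last sum totals at most $Bw_j$ over all blocks.

It remains to bound $3A_b(U)-|b|\lambda(U)$. There are three kinds of block.

- An inactive block before the $J$th mutation contributes at most $387E$.
- The $i$th active block has $\lambda(U)\le w_j(95/96)^{i-1}$. Since $A_b(U)\le B\lambda(U)$, active blocks contribute at most $288Bw_j$ in total.
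- After $J$ mutations, $\lambda(U)\le w_j/T$. The remaining blocks contribute at most $3w_j$ in total.

Adding these contributions gives
$$\sum_{t\in I}\big[3\lambda(U_{j,t}\cap P_t)-\lambda(U_{j,t})\big]\le294Bw_j+387E\,(n/B+1).\tag{9}$$

**Step 4: Combining the components.** For $y\ge0$ and $0\le v_j\le u_j$,
$$\Big(y\wedge\sum_ju_j\Big)-\Big(y\wedge\sum_jv_j\Big)\le\sum_j\big[(y\wedge u_j)-(y\wedge v_j)\big].$$
To see this, raise one $v_j$ to $u_j$ at a time and use the concavity of $u\mapsto y\wedge u$. Apply the inequality pointwise with $y=p_t$, $u_j=w_jq_j$ and $v_j=w_j(q_j\wedge M_{j,t})$. Integrating and accounting for the rounding gives
$$\beta_t\le\frac1T+\sum_j\lambda(U_{j,t}\cap P_t).$$
We also have $m_t\ge\sum_j\lambda(U_{j,t})$. Summing (9) over $j$ therefore yields
$$\sum_{t\in I}(3\beta_t-m_t)\le3+294B+387KE\,(n/B+1)=O(\sqrt{KEn}),$$
where the last step uses $1\le KE\le n$. ∎

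## B Missing Details from the Dynamic Regret Analysis (Section 4)

**Proof of Theorem 4.1.** Apply Theorem 3.6 to the segments $I_1,\dots,I_S$, and use $\sum_i\sqrt{|I_i|}\le\sqrt{ST}$. ∎

**Proof of Theorem 4.2.** The case $V=0$ follows from Theorem 3.6. Otherwise, let
$$n=\min\big\{T,\ \lceil(KL)^{1/3}(T/V)^{2/3}\rceil\big\}.$$
Split $[T]$ into intervals of length $n$, the last possibly shorter. Replace each $q_t$ by the first comparator in its interval. By the triangle inequality, the comparator's total loss increases by at most $(n-1)V$. Theorem 4.1 then gives
$$\mathrm{DR}_T(q^T)\le2(n-1)V+O\big(\sqrt{KLT\lceil T/n\rceil}\big).$$
The first term is at most $2(KLV)^{1/3}T^{2/3}$. The second is $O(T\sqrt{KL/n})$, which is $O(\sqrt{KLT}+(KLV)^{1/3}T^{2/3})$. ∎

## C Missing Details from the Lower Bound (Section 5)

### C.1 Proof of Theorem 5.1

Let $N\ge2$ and $\gamma=1/(N-1)$. Let $\mu$ be the uniform probability measure on $[N]\times[N]\times\{\pm1\}$. For $\sigma,i\in[N]$, define
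$$q_\sigma(l,j,y)=1+y\gamma\,\mathbf 1[l=\sigma],\qquad p_{\sigma,i}(l,j,y)=1+y\zeta_{ij}\,\mathbf 1[l=\sigma],$$
where $\zeta_{ii}=-1$ and $\zeta_{ij}=\gamma$ for $j\ne i$. Take $\mathcal Q=\{q_1,\dots,q_N\}$ and put $\kappa=1/(2N(N-1))$. Direct calculation gives, for $\sigma'\ne\sigma$,
$$\mathrm{TV}(p_{\sigma,i},q_\sigma)=\kappa,\qquad\mathrm{TV}(p_{\sigma,i},1)=(2-\tfrac2N)\kappa,\qquad\mathrm{TV}(p_{\sigma,i},q_{\sigma'})=(3-\tfrac2N)\kappa.$$

Draw $\sigma,i_1,\dots,i_T$ independently and uniformly, and let $p_t=p_{\sigma,i_t}$. The best comparator has total loss $\kappa T$. Since $\frac1N\sum_ip_{\sigma,i}=1$, the observations are i.i.d. uniform whatever $\sigma$ is. Hence $r_t$ is independent of $(\sigma,i_t)$.

At each point, $p_t$ equals 1 with probability at least $1-1/N\ge1/2$, so 1 is a median. This gives $\mathbb E\,\mathrm{TV}(r_t,p_t)\ge(2-2/N)\kappa$. A proper learner selects an index other than $\sigma$ with probability $1-1/N$, so its expected loss per round is at least $(1-1/N)(3-2/N)\kappa$.

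Take $N$ large enough in terms of $\alpha$, and fix a realization of the targets that attains at least the average loss. ∎

### C.2 Proof of Theorem 5.2

Use counting measure on $[K]\times[d-1]\times\{\pm1\}$. Let $\mathcal Q$ consist of the densities
$$q_{l,\theta}(l',j,y)=\mathbf 1[l'=l]\,\frac{1+y\theta_j}{2(d-1)},\qquad l\in[K],\ \theta\in[-1,1]^{d-1}.$$
A shattered set lies in one subgraph, and hence involves one value of $l$. Restricted to that value, the class lies in a linear space of dimension $d$. Its pseudo-dimension is therefore at most $d$. Identifying $[K]\times[d-1]$ with $[D]$, the class $\mathcal Q_K$ contains every density $(1+y\theta_k)/(2D)$ with $\theta\in[-1,1]^D$.

Fix an integer $n\ge D$ and put $\epsilon=\frac14\sqrt{D/n}$. On each consecutive block of $n$ rounds, use the target with $\theta=\epsilon\sigma$, where $\sigma\in\{\pm1\}^D$ is fresh and uniform.

Fix a round $t$ and a coordinate $k$, and condition on all signs except the current $\sigma_k$. The two resulting laws of the history have KL divergence at most
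$$n\cdot\frac\epsilon D\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{3n\epsilon^2}{D}=\frac3{16}.$$
By Pinsker's inequality, their TV distance is below $1/2$. The two possible targets differ by $2\epsilon/D$ in $\ell_1$ on the points $(k,\pm1)$. Consequently,
$$\mathbb E\sum_y|r_t(k,y)-p_t(k,y)|\ge\frac12\cdot\frac{2\epsilon}D\cdot\frac12.$$
Summing over $k$ gives $\mathbb E\,\mathrm{TV}(r_t,p_t)\ge\epsilon/4$. The total expected loss is thus at least $\frac T{16}\sqrt{D/n}$.

For part 1, take $n=\lceil T/S\rceil$, which lies in $[D,2T/S]$. There are at most $S$ blocks, and the loss is at least $\sqrt{DST}/(16\sqrt2)$.

For part 2, take $n=\lceil D^{1/3}(T/V)^{2/3}\rceil\ge D$. There are at most $T/n$ changes, each of TV size at most $\epsilon$, so the path length is at most $V/4$. The loss is at least $(DV)^{1/3}T^{2/3}/(16\sqrt2)$.

In both cases, some realization of the signs attains at least the average loss, and $16\sqrt2<23$. ∎

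## D Missing Details from the Analysis of Proper Forecasts (Section 6)

**Proof of Theorem 6.1.** Fix $I$ and $q\in\mathcal Q_K$. The case $|I|<KE$ is again immediate. Otherwise, take $\bar g_t$ and $\Delta_t$ from the proof of Theorem 3.6. By the triangle inequality and (2),
$$\mathrm{TV}(q,r_t)\le\tfrac12m_t+\tfrac12\|r_t-\bar g_t\|=\mathrm{TV}(p_t,q)+\beta_t+\tfrac12\Delta_t.$$
Combining this with (5) and the definition of $\hat q_t$,
$$\mathrm{TV}(\hat q_t,p_t)\le\mathrm{TV}(q,r_t)+\tfrac1T+\mathrm{TV}(r_t,p_t)\le3\,\mathrm{TV}(p_t,q)+(3\beta_t-m_t)+\Delta_t+\tfrac1T.$$
Summing over $I$ and applying (4) proves the interval bound. The dynamic bounds follow as in Appendix B, with $3(n-1)V$ in place of $2(n-1)V$. ∎
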